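\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\pord}{p^*_{\mathrm{ordered}}}
\newcommand{\zord}{z^*_{\mathrm{ordered}}}

\begin{document}

\title{A Short Proof of the Social Welfare Comparison between CDMA and NOMA in Mean-Field Power Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the mean-field uplink power control game of Wu, Wu, Huang and Shi, in which selfish users trade data rate against a linear power cost. Their main theorem asserts that the equilibrium social welfare is strictly higher under non-orthogonal multiple access (NOMA), with perfect successive interference cancellation, than under CDMA. We give a short elementary proof: one inequality for a single user is averaged over the population, and a square is completed. The proof applies to every load $0<\alpha\le1$ and every channel gain density with a finite mean, and it gives a lower bound on the welfare gain. Strictness fails only in the degenerate case where nobody transmits under either protocol, which has to be excluded from the original statement. We also show by an example that an intermediate claim of the original proof, which we do not use, is false in general.
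\end{abstract}

\section{Introduction}
\label{sec:introduction}

In an uplink wireless channel, the power with which one user improves its data rate is interference for the others. When the users choose their powers selfishly, the decoding rule at the base station affects both the rates obtained from given powers and the powers that are chosen. A better receiver therefore need not lead to a better equilibrium.

Game-theoretic models of power control have a long history. Alpcan et al.~\cite{alpcan} studied a CDMA uplink game with logarithmic utilities and linear pricing. Successive interference cancellation (SIC) was considered by Bonneau et al.~\cite{bonneau} in a non-atomic game and by Lasaulce et al.~\cite{lasaulce} in a hierarchical game, both with energy efficiency as the utility. Outside game theory, Wei et al.~\cite{wei} quantified the ergodic sum-rate gain of non-orthogonal multiple access (NOMA) over orthogonal schemes.

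The closest work to ours is that of Wu et al.~\cite{wu}, to whom the model and the welfare statement are due. Their main result~\cite[Theorem~3]{wu} states that NOMA has strictly higher equilibrium social welfare than CDMA. A non-strict version appears in the companion preprint~\cite[Theorem~4]{wu2}. Both texts identify the two equilibria with the maximizers of two relaxed optimization problems over function spaces. In~\cite{wu}, this is approached through Lusin's theorem, a compactness argument, a perturbation of the interference, a modification on a null set and the uniqueness of the equilibria. We are not aware of another approach to this result.

In this paper, we compare the two equilibria directly. Adding up an inequality for individual players is a familiar method in the analysis of the price of anarchy, see Correa et al.~\cite{correa} and Roughgarden~\cite{roughgarden}. Harks and von Falkenhausen~\cite{harks} combined first-order conditions with quadratic estimates to compare market equilibria before and after a price shock. We borrow this general plan, but no result of these works is needed.

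A direct comparison meets two difficulties:
\begin{itemize}
\item[(1)] The equilibria are only \textbf{implicitly defined}, and a user may be at either power limit under either protocol;
\item[(2)] Under NOMA, the users decoded last face less interference and may \textbf{raise their power}, which harms the users decoded before them.
\end{itemize}

Our main observation is that a user who raises its power earns an extra utility that is at least quadratic in the increase. When the load $\alpha$ is at most one, this extra utility and the cancelled interference together outweigh the harm to the others. The paper makes the following contributions:
\begin{itemize}
\item[(1)] We give a \textbf{short, self-contained proof} of the welfare comparison in the model of~\cite{wu} (\textbf{Theorem~\ref{thm:main}}). It rests on one scalar inequality (\textbf{Lemma~\ref{lem:user}}) and uses none of the five tools listed above;
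\item[(2)] The same proof gives a \textbf{lower bound on the gain} and shows that the comparison is strict \textbf{unless nobody transmits}. It covers the range $0<\alpha<1$ treated in~\cite{wu}, as well as any pair of equilibria at $\alpha=1$;
\item[(3)] We show that the NOMA equilibrium need not solve the relaxed problem of~\cite{wu} (\textbf{Remark~\ref{rem:relaxed}}). Hence, the new proof also \textbf{closes a gap} in the original one.
\end{itemize}

Section~\ref{sec:model} sets up the game, and Section~\ref{sec:protocols} specializes it to the two protocols. The whole proof of the welfare comparison is in Section~\ref{sec:comparison}. Closing comments follow in Section~\ref{sec:conclusion}. The two appendices contain supplementary facts on which that proof does not depend.

\subsection*{Notations:}
The symbols $\mathbb{R}_+$ and $\mathbb{R}_{++}$ stand for $[0,\infty)$ and $(0,\infty)$. We write $x^+:=\max\{x,0\}$ and $[x]_l^u:=\min\{u,\max\{l,x\}\}$, and ``a.s.'' means ``almost surely''. The variables $\theta_i$ and $\theta_j$ are two independent draws from the population. The expectation $\E$ is taken over both, while $\E_j$ is taken over $\theta_j$ with $\theta_i$ held fixed.

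\section{Problem formulation: the uplink power control game}
\label{sec:model}

\subsection{The game model}
We recall the model of~\cite{wu}. The type of a user is the squared magnitude $\theta_i$ of its channel gain, which lies in a measurable set $M\subset\mathbb{R}_{++}$. Each user selects a power from $\mathcal{E}=[E_{\min},E_{\max}]$, where $0\le E_{\min}<E_{\max}<\infty$. A strategy profile is a measurable map $p:M\to\mathcal{E}$, and $\mathcal{A}$ is the set of such maps.

Given a measurable interference profile $z:M\to\mathbb{R}_+$, a user of type $\theta_i$ transmitting at power $a_i$ has the utility
\begin{equation}
\tilde u(a_i,z,\theta_i):=\log_2\left(1+\frac{\theta_ia_i}{\alpha z(\theta_i)+N_0}\right)-\beta a_i .
\label{eq:utility}
\end{equation}
Here $N_0>0$ is the noise level, $\beta>0$ is the price of power, and the load $\alpha$ is the number of users divided by the length of the signature sequences. The following conditions, which are part of the model in~\cite{wu}, are in force throughout.

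\begin{assumption}
\label{ass:model}
The type $\theta_i$ has a probability density on $M$ with $\E[\theta_i]<\infty$, and the load satisfies $0<\alpha\le1$.
\end{assumption}

\subsection{Best responses}
The utility~\eqref{eq:utility} is strictly concave in $a_i$. Setting its derivative to zero and truncating shows that its maximizer over $\mathcal{E}$ is
\begin{equation}
\mathcal{BR}(\theta_i,z)=\left[\frac{1}{\beta\ln2}-\frac{\alpha z(\theta_i)+N_0}{\theta_i}\right]_{E_{\min}}^{E_{\max}} .
\label{eq:BR}
\end{equation}

It may happen that no user wants to transmit even in the absence of interference. We give this case a name.

\begin{definition}[Silent population]
\label{def:silent}
The population is \emph{silent} if $E_{\min}=0$ and $\theta_i\le\beta N_0\ln2$ a.s.
\end{definition}

By~\eqref{eq:BR}, the population is silent exactly when $\mathcal{BR}(\theta_i,0)=0$ a.s. This never occurs if $E_{\min}>0$, or if the gain distribution has unbounded support, as in Rayleigh fading.

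\section{CDMA and NOMA transmission power games}
\label{sec:protocols}

The two protocols differ in the interference generated by a strategy profile $p\in\mathcal{A}$. Under CDMA, every user is exposed to the whole population:
\begin{equation}
z(\theta_i)=\E_j[p(\theta_j)\theta_j].
\label{eq:CDMA}
\end{equation}
Under NOMA, the signals are decoded from the largest gain to the smallest and are cancelled perfectly, so only the weaker users interfere:
\begin{equation}
z(\theta_i)=\E_j[p(\theta_j)\theta_j\ind{\theta_j<\theta_i}].
\label{eq:NOMA}
\end{equation}

\begin{definition}[Mean-field equilibrium]
A profile $p\in\mathcal{A}$ is a \emph{mean-field equilibrium} under CDMA (respectively, NOMA) if $p(\theta_i)=\mathcal{BR}(\theta_i,z)$ for all $\theta_i\in M$, where $z$ is given by~\eqref{eq:CDMA} (respectively,~\eqref{eq:NOMA}).
\end{definition}

We write $(p^*,z^*)$ for a CDMA equilibrium and its interference, and $(\pord,\zord)$ for a NOMA equilibrium and its interference. Note that $z^*$ is a constant.

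The next fact is contained in~\cite[Theorems~1 and~2]{wu}. We include it only to show that there are equilibria to compare.

\begin{proposition}
\label{prop:existence}
If $\alpha<1$, each protocol has exactly one mean-field equilibrium.
\end{proposition}

\begin{IEEEproof}
The proof is given in Appendix~\ref{app:existence}.
\end{IEEEproof}

\section{Social welfare comparison between CDMA and NOMA}
\label{sec:comparison}

The social welfare is the average utility
\begin{equation}
J(p,z):=\E[\tilde u(p(\theta_i),z,\theta_i)].
\end{equation}
It is finite, since the logarithm in~\eqref{eq:utility} lies between $0$ and $\theta_iE_{\max}/(N_0\ln2)$.

We begin with a single user whose interference-plus-noise level changes from $1$ to $s$. In the lemma below, $r$ is the received power and $U$ is the utility in nats.

\begin{lemma}[Gain of a single user]
\label{lem:user}
Let $R\subset\mathbb{R}_+$ be an interval, let $\kappa,s>0$, and put $U(r,t):=\ln(1+r/t)-\kappa r$ for $t>0$. Suppose that $x$ maximizes $U(\cdot,1)$ over $R$ and that $y$ maximizes $U(\cdot,s)$ over $R$. Then, with $w:=x/(1+x)$ and $h:=(y-x)^+$,
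\begin{equation}
U(y,s)-U(x,1)\ge w(1-s)+\frac{h^2}{2}.
\label{eq:user}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $t:=s+h$. The function $U(x,\cdot)$ is convex and has slope $-w$ at $1$, so $U(x,t)-U(x,1)\ge w(1-t)$. It therefore suffices to show that
\begin{equation}
U(y,s)-U(x,t)\ge wh+\frac{h^2}{2}.
\label{eq:step}
\end{equation}

If $h=0$, then $t=s$ and~\eqref{eq:step} follows from the optimality of~$y$.

If $h>0$, then $s+y=t+x$. Within $R$, the point $x$ can be increased and $y$ can be decreased, so the first-order conditions give
\begin{equation*}
\frac{1}{1+x}\le\kappa\le\frac{1}{s+y}=\frac{1}{t+x}.
\end{equation*}
In particular, $t\le1$. Since $-\ln(1-v)\ge v+v^2/2$ for $0\le v<1$,
\begin{align*}
U(y,s)-U(x,t)&=-\ln\left(1-\frac ht\right)-\kappa h\\
&\ge\frac ht+\frac{h^2}{2t^2}-\frac{h}{t+x}\\
&=\frac{xh}{t(t+x)}+\frac{h^2}{2t^2}\ \ge\ wh+\frac{h^2}{2},
\end{align*}
which is~\eqref{eq:step}.
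\end{IEEEproof}

Averaging~\eqref{eq:user} over the population gives the main result.

\begin{theorem}[Welfare gain of NOMA over CDMA]
\label{thm:main}
Under Assumption~\ref{ass:model}, let $(p^*,z^*)$ and $(\pord,\zord)$ be any equilibria under CDMA and NOMA, respectively, and define
\begin{equation*}
W:=\E\left[\frac{\theta_ip^*(\theta_i)}{\theta_ip^*(\theta_i)+\alpha z^*+N_0}\right].
\end{equation*}
If the population is not silent, then $W>0$ and
\begin{equation}
J(\pord,\zord)-J(p^*,z^*)>\frac{\alpha(1-\alpha)}{2\ln2}\,W^2 .
\label{eq:main}
\end{equation}
In particular, $J(\pord,\zord)>J(p^*,z^*)$. If the population is silent, both welfare values are zero.
\end{theorem}

\begin{IEEEproof}
If the population is silent, both equilibria vanish a.s.\ by~\eqref{eq:BR}, and so do the utilities. Otherwise $W>0$. Indeed, $W=0$ would give $p^*=0$ a.s., hence $z^*=0$ and $\mathcal{BR}(\theta_i,0)=0$ a.s. We assume $W>0$ from now on.

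We measure received powers in units of $I:=\alpha z^*+N_0$ and set
\begin{gather*}
x_i:=\frac{\theta_ip^*(\theta_i)}{I},\qquad
y_i:=\frac{\theta_i\pord(\theta_i)}{I},\\
s_i:=\frac{\alpha\zord(\theta_i)+N_0}{I}.
\end{gather*}
Let $w_i:=x_i/(1+x_i)$ and $h_i:=(y_i-x_i)^+$, and use the subscript $j$ for the same functions of $\theta_j$. Then $W=\E[w_i]$. By Assumption~\ref{ass:model}, $s_i$ is bounded and $x_i$, $y_i$ are integrable, so $H:=\E[h_i]$ is finite.

Apply Lemma~\ref{lem:user} to the type $\theta_i$, with $R=(\theta_i/I)\mathcal{E}$ and $\kappa=(\beta I\ln2)/\theta_i$. Its hypotheses are the two equilibrium conditions, and $U(x_i,1)$ and $U(y_i,s_i)$ are the two equilibrium utilities multiplied by $\ln 2$. Denote the left-hand side of~\eqref{eq:main} by $\Delta$. Taking expectations and using $\E[h_i^2]\ge H^2$, we obtain
\begin{equation}
\Delta\ln2\ge\E[w_i(1-s_i)]+\frac{H^2}{2}.
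\label{eq:average}
\end{equation}

Next,~\eqref{eq:CDMA}, \eqref{eq:NOMA} and $y_j\le x_j+h_j$ give
\begin{align}
1-s_i&=\alpha\E_j[x_j]-\alpha\E_j[y_j\ind{\theta_j<\theta_i}]\nonumber\\
&\ge\alpha\E_j[x_j\ind{\theta_j\ge\theta_i}]-\alpha H.
\label{eq:interference}
\end{align}
Moreover,
\begin{equation}
\E[w_ix_j\ind{\theta_j\ge\theta_i}]>\E[w_iw_j\ind{\theta_j\ge\theta_i}]=\frac{W^2}{2}.
\label{eq:symmetry}
\end{equation}
The equality follows by exchanging $\theta_i$ and $\theta_j$, as ties have probability zero. The strict inequality holds because $W>0$ and $x_j>w_j$ whenever $w_j>0$.

Multiplying~\eqref{eq:interference} by $w_i\ge0$, taking expectations and using~\eqref{eq:symmetry}, we conclude from~\eqref{eq:average} that
\begin{align*}
\Delta\ln2&>\frac{\alpha W^2}{2}-\alpha WH+\frac{H^2}{2}\\
&=\frac{(H-\alpha W)^2}{2}+\frac{\alpha(1-\alpha)}{2}\,W^2,
\end{align*}
which implies~\eqref{eq:main}.
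\end{IEEEproof}

The three terms in the last estimate have a simple meaning. The term $\alpha W^2/2$ accounts for SIC removing one of the two interference links between each pair of users. The term $-\alpha WH$ accounts for the harm done by the users who raise their power, and $H^2/2$ for the extra utility that these users earn.

\begin{remark}
\label{rem:silent}
Theorem~3 of~\cite{wu} asserts strict inequality without excluding silent populations. The exclusion is necessary. For instance, $E_{\min}=0$ with $\theta_i$ uniform on $M=(0,\beta N_0\ln2)$ meets all the assumptions of~\cite{wu}, and both welfare values are then zero. Thus, Theorem~\ref{thm:main} proves the original statement in every case in which it is true.
\end{remark}

\begin{remark}
\label{rem:order}
The proof does not use the fact that stronger users are decoded first. Let $\pi:M\to\mathbb{R}$ be a measurable priority such that the distribution of $\pi(\theta_i)$ has no atoms, and replace the event $\theta_j<\theta_i$ in~\eqref{eq:NOMA} by $\pi(\theta_j)<\pi(\theta_i)$. Then~\eqref{eq:interference} and~\eqref{eq:symmetry} hold with the corresponding replacements, so Theorem~\ref{thm:main} is valid for every such fixed decoding order.
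\end{remark}

\begin{remark}
\label{rem:relaxed}
The arguments in~\cite{wu,wu2} rely on the claim that the NOMA equilibrium maximizes $J(p,z)$ over all pairs satisfying, for every $\theta_i\in M$,
\begin{equation}
\begin{aligned}
p(\theta_i)&=\mathcal{BR}(\theta_i,z),\\
z(\theta_i)&\ge\E_j[p(\theta_j)\theta_j\ind{\theta_j<\theta_i}].
\end{aligned}
\label{eq:relaxed}
\end{equation}
The perturbation in~\cite{wu} lowers $z$ on a set $M_2$ where the inequality is slack, and feasibility is then verified on $M_2$ only. However, the users in $M_2$ may respond with more power, which can violate~\eqref{eq:relaxed} for stronger users outside $M_2$. Appendix~\ref{app:example} shows that the claim itself can fail, so that route cannot be completed as it stands.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We have given an elementary proof that, in the mean-field game of Wu et al.~\cite{wu} with perfect cancellation and load at most one, NOMA has strictly higher equilibrium social welfare than CDMA unless the population is silent. The proof consists of an inequality for one user, a symmetry between two users and the completion of a square. It also bounds the gain from below in terms of the CDMA equilibrium alone.

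\appendices

\section{Proof of Proposition~\ref{prop:existence}}
\label{app:existence}

\begin{IEEEproof}
We use the contraction argument given for CDMA in~\cite{wu}, which works for both protocols. After identifying profiles that agree a.s., the set $\mathcal{A}$ is a nonempty closed subset of the weighted $L^1$ space with norm $\|p\|:=\E[\theta_i|p(\theta_i)|]$. Hence, it is complete.

Let $z_p$ be the interference generated by $p$ through either~\eqref{eq:CDMA} or~\eqref{eq:NOMA}, and define $T:\mathcal{A}\to\mathcal{A}$ by $Tp(\theta_i):=\mathcal{BR}(\theta_i,z_p)$. Truncation is $1$-Lipschitz, so for $p,q\in\mathcal{A}$,
\begin{equation*}
\theta_i|Tp(\theta_i)-Tq(\theta_i)|\le\alpha|z_p(\theta_i)-z_q(\theta_i)|\le\alpha\|p-q\|.
\end{equation*}
Taking expectations gives $\|Tp-Tq\|\le\alpha\|p-q\|$. As $\alpha<1$, the Banach fixed point theorem yields a fixed point $p$, unique up to null sets. Since $z_p$ is unaffected by changes of $p$ on a null set, $Tp$ is the only representative that is a best response at every type.
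\end{IEEEproof}

\section{An example for Remark~\ref{rem:relaxed}}
\label{app:example}

Take $\alpha=1/2$, $N_0=1$, $\beta=1/\ln2$, $\mathcal{E}=[0,1/2]$ and $\epsilon=1/100$. Half of the users are \emph{weak}, with types uniform on $[1,1+\epsilon]$. The other half are \emph{strong}, with types uniform on $[4,5]$. A user with received power $r=\theta_ia_i$ and interference-plus-noise level $s=1+z(\theta_i)/2$ has utility $\ln(1+r/s)-r/\theta_i$ in nats. Its best response is $a_i=[1-s/\theta_i]_0^{1/2}$.

Consider first the NOMA equilibrium. Since $\zord\le\E[\theta_i]/2<2$, we have $1\le s\le2$, and every strong user transmits at power $1/2$. A weak user has $r=(\theta_i-s)^+\le\epsilon$, so its utility is at most $r(1-1/\theta_i)\le\epsilon^2$. Weak users are exposed only to weak users, so they face $s\le1+\epsilon/4$. Consequently, their total contribution to the interference satisfies
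\begin{align*}
Z&:=\E[\theta_i\pord(\theta_i)\ind{\theta_i\le1+\epsilon}]\\
&\ge\frac{1}{2\epsilon}\int_0^\epsilon\left(v-\frac\epsilon4\right)^+dv=\frac{9\epsilon}{64}.
\end{align*}

Now define a second pair by
\begin{equation*}
(\hat p,\hat z):=
\begin{cases}
(0,\ 2\epsilon), & \text{for weak users};\\
(1/2,\ \zord-Z), & \text{for strong users}.
\end{cases}
\end{equation*}
This pair satisfies~\eqref{eq:relaxed}. Indeed, the weak users face $s=1+\epsilon$, so their best response is $0$ and their constraint reads $2\epsilon\ge0$. The strong users still face $s\in[1,2]$, so their best response remains $1/2$, and their constraint holds with equality.

In passing to this pair, each weak user loses at most $\epsilon^2$. Each strong user has $r\ge2$, and its level $s$ falls by $Z/2$ within $[1,2]$. On this range,
\begin{equation*}
-\frac{\partial}{\partial s}\ln\left(1+\frac rs\right)=\frac{r}{s(s+r)}\ge\frac14,
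\end{equation*}
so each strong user gains at least $Z/8\ge9\epsilon/512$. Therefore,
\begin{equation*}
J(\hat p,\hat z)-J(\pord,\zord)\ge\frac{\epsilon}{2\ln2}\left(\frac{9}{512}-\epsilon\right)>0,
\end{equation*}
and the NOMA equilibrium does not maximize $J$ subject to~\eqref{eq:relaxed}.

\end{document}
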